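\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries A Short Error Analysis for the Approximation of Linear-Sleeve Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of Keiper's two error bounds for recovering the subspace $L$ of a linear-sleeve function $f(x)=g(\dist(x,L)^2)$, $g\in C^s$, from point queries. For the adaptive algorithm we observe that the exact gradients at the sampled points are almost orthogonal. This replaces the step-by-step perturbation analysis by one trace computation, and an exponential constant by a polynomial one. For the optimization algorithm we use that the profile depends only quadratically on the error of the sampling direction. An example shows that the rates originally printed fail in two ranges of parameters. In these ranges we prove the sharp rates; in all others our rates are at least as good as the printed ones.
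\end{abstract}

\section{Introduction}
A function of many variables cannot, in general, be approximated from a moderate number of its values, even if it is smooth. Efficient methods therefore rely on a structural model. Their analysis consists in showing that the parameters of the model can be read off stably from point queries.

\subsection{Ridge Functions}
The best known model is the ridge function $f(x)=g(Ax)$, where $A$ has few rows. Its recovery was studied by Cohen, Daubechies, DeVore, Kerkyacharian and Picard \cite{CDDKP} for a single row. Fornasier, Schnass and Vyb\'iral \cite{FSV} treat several rows by estimating gradients at independent random points, and they use matrix Chernoff bounds and the stability of the singular value decomposition. Kolleck and Vyb\'iral \cite{KV} recover a single row from one vector of divided differences.

\subsection{Sleeve Functions}
Keiper \cite{Keiper} proposed to study functions of the distance to a submanifold. The case of curves was later taken up by Beinert \cite{Beinert}. We are concerned with the linear case.

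\begin{definition}[\cite{Keiper}]
A \emph{linear-sleeve function} has the form $f(x)=g(\dist(x,L)^2)$, with a univariate profile $g$ and a $d$-dimensional subspace $L\subset\R^N$.
\end{definition}

Put $P=L^\perp$ and $m=N-d$, and identify subspaces with their orthogonal projections. Let $g\in C^s$, $1<s\le2$, have a derivative bounded below by a positive constant. There are two main theorems in \cite{Keiper}. The first, Theorem 3.2, concerns the adaptive algorithm ATPE, which makes $m(N+1)$ queries with step size $h$. It asserts that almost surely
\begin{equation}\label{eq:K1}
 \|L-\tilde L\|_{\HS}\le C\hat C(1+\hat CK)^m\sqrt m\,h^{\frac s2(s-1)^i},
\end{equation}
where $C$ depends on $g$, while $\hat C$ and $K$ also depend on the sampled points. The index $i$ is not quantified there; the proof leads to $i=m-1$. The second, Theorem 4.1, concerns the optimization algorithm OGM, which takes $M$ samples of the profile. It asserts that almost surely
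\begin{equation}\label{eq:K2}
 \|\hat P-P\|_{\HS}\lesssim M^{-s/2},
\end{equation}
with a constant polynomial in $N$. All references to \cite{Keiper} are to the arXiv version of January 2017. We know of no other proof of either bound.

\subsection{Our Contribution}
We analyze both algorithms from scratch, using only the mean value theorem and elementary linear algebra.
\begin{itemize}
\item \emph{Adaptive Algorithm.} The proof in \cite{Keiper} runs an exact algorithm alongside ATPE and compares the two step by step, through an exact recovery theorem, five lemmata and an induction. We need neither the exact algorithm nor an induction. Each sampling point is orthogonal to the earlier approximate gradients, and since $P$ is symmetric, this forces the exact gradients to be almost orthogonal. The resulting bound is of order $m^{3/2}h^{s-1}$. It implies \eqref{eq:K1} for every $i\ge1$, and also for $i=0$ if $s=2$.

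\item \emph{Optimization Algorithm.} We keep two ideas of \cite{Keiper}, the comparison of the minimizer with $P$ and the polarization identity, and shorten their use to a few lines each. The new point is that the error of the sampling direction enters squared. With the difference step $1/M$ of \cite{Keiper} we obtain the rate $M^{-2(s-1)}$, which implies \eqref{eq:K2} for $s\ge4/3$. With a smaller step and the same number of queries we obtain $M^{-s}$, and hence \eqref{eq:K2}, for all $s\in(1,2]$.

\item \emph{Sharpness.} The cases left out above are false as printed. These are \eqref{eq:K1} with $m=1$, $i=0$, $s<2$, and \eqref{eq:K2} with step $1/M$ and $s<4/3$. The cause is the proof of \cite[Lemma 3.3]{Keiper}, where a term of order $h^{2(s-1)}$ is treated as being of order $h^s$. We show by an example that our exponents $s-1$ and $2(s-1)$ cannot be increased for $s<2$.
\end{itemize}

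Section \ref{sec:pre} fixes the notation and estimates the divided differences. Sections \ref{sec:atpe} and \ref{sec:ogm} treat ATPE and OGM. The example, which is not needed for the upper bounds, is given in Section \ref{sec:sharp}.

\section{Preliminaries}\label{sec:pre}
We write $|x|$ for the Euclidean norm, $e_1,\dots,e_N$ for the standard basis, $\|A\|_{\HS}^2=\tr(A^TA)$, and $G(m,N)$ for the set of $m$-dimensional subspaces of $\R^N$. To exclude trivial cases, let $1\le m\le N-1$. Throughout, $f(x)=g(|Px|^2)$, $1<s\le2$, and
\begin{equation}\label{eq:g}
 0<c_2\le g'(t)\le c_3,\qquad |g'(t)-g'(r)|\le\Lambda|t-r|^{s-1}\qquad\text{for }t,r\in[0,4].
\end{equation}
These are the hypotheses of \cite{Keiper}. They are stated there on $[0,1]$, but both algorithms may query points whose distance to $L$ lies between $1$ and $2$. If $g$ is given only on $[0,1]$, one applies the algorithms to $f(\cdot/2)$, which has the same subspace $L$.

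The gradient $\nabla f(x)=2g'(|Px|^2)Px$ is approximated by the vector $\nabla_hf(x)$ with entries $(f(x+he_k)-f(x))/h$. We set
\[
 w_h(x)=\frac{\nabla_hf(x)}{2g'(|Px|^2)},\qquad \kappa=\frac{3\Lambda+c_3}{c_2},\qquad \varepsilon_h=\kappa\sqrt m\,h^{s-1}.
\]
The next lemma is the usual mean value computation, cf.\ \cite[Section 3.1]{KV} and \cite[Lemma 3.3]{Keiper}.

\begin{lemma}\label{lem:dd}
If $|x|\le1$ and $0<h\le1$, then $|w_h(x)-Px|\le\varepsilon_h$.
\end{lemma}
\begin{proof}
The difference $|P(x+he_k)|^2-|Px|^2=h(2(Px)_k+hP_{kk})$ has modulus at most $3h$. Hence
\begin{equation}\label{eq:mvt}
 (\nabla_hf(x))_k=g'(\xi_k)\bigl(2(Px)_k+hP_{kk}\bigr)\qquad\text{with}\quad\bigl|\xi_k-|Px|^2\bigr|\le3h.
\end{equation}
Since $\sum_kP_{kk}^2\le\tr P=m$, we get $|\nabla_hf(x)-\nabla f(x)|\le2\Lambda(3h)^{s-1}+c_3\sqrt m\,h$. Now divide by $2g'(|Px|^2)\ge2c_2$.
\end{proof}

\section{The Adaptive Algorithm Estimating Tangent Planes}\label{sec:atpe}

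\subsection{The Algorithm}
ATPE intersects $m$ approximate tangent planes of level sets of $f$, translated to the origin.

\begin{algo}[ATPE, \cite{Keiper}]
Fix $0<h\le1$ and let $T_1=\R^N$. For $j=1,\dots,m$:
\begin{enumerate}
\item Choose a unit vector $x_j\in T_j$ and compute $\nabla_hf(x_j)$.
\item Set $T_{j+1}=T_j\cap\nabla_hf(x_j)^\perp$.
\end{enumerate}
Return $\tilde L=T_{m+1}$.
\end{algo}

In \cite{Keiper} the steps are numbered downwards, and the direction removed from $T_j$ is that of the projection $T_j\nabla_hf(x_j)$; see the proof of Lemma 3.4 there. This gives the same space $T_{j+1}$. The wording above remains meaningful if the projection vanishes.

\begin{theorem}\label{thm:atpe}
Assume \eqref{eq:g}. ATPE makes $m(N+1)$ queries, and whenever $\rho:=\min_j|Px_j|>0$,
\[
 \|L-\tilde L\|_{\HS}\le\frac{3\kappa}{\rho^2}\,m^{3/2}h^{s-1}.
\]
If each $x_j$ is drawn uniformly from the unit sphere of $T_j$, then $\rho>0$ almost surely.
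\end{theorem}

The proof is given in the next subsection. We first check that the theorem contains \eqref{eq:K1}. The constants of \cite{Keiper} satisfy $K\ge2c_3$ and $\hat C=2/\min_j|\nabla(f|_{V_j})(V_jx_j)|$, where the $V_j$ are auxiliary subspaces containing $L$. Nothing else about them is needed.

\begin{corollary}\label{cor:K1}
If $i\ge1$ or $s=2$, then \eqref{eq:K1} holds almost surely, with $C=\frac32c_3\kappa$.
\end{corollary}
\begin{proof}
Projecting onto $V_j\supset L$ does not increase the distance to $L$. Thus $|\nabla(f|_{V_j})(V_jx_j)|\le2c_3|Px_j|$, and $\hat C\ge1/(c_3\rho)$. By Bernoulli's inequality,
\[
 C\hat C(1+\hat CK)^m\ge Cm\hat C^2K\ge3\kappa m/\rho^2.
\]
Finally, $h\le1$ and $\frac s2(s-1)^i\le s-1$.
\end{proof}

As asserted in \cite{Keiper}, $C$ depends only on the H\"older constant and the bounds of $g'$. We do not reproduce the formula for $C$ printed there, which has the wrong scaling: for $g(t)=at$ it makes the right side of \eqref{eq:K1} proportional to $a^{-1/2}$, although $\tilde L$ does not depend on $a$.

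\subsection{Proof of Theorem \ref{thm:atpe}}
The proof rests on one lemma of linear algebra.

\begin{lemma}\label{lem:key}
Let $x_1,\dots,x_m$ be unit vectors with $|Px_j|\ge\rho>0$. Let $w_1,\dots,w_m$ satisfy $|w_j-Px_j|\le\varepsilon$ for all $j$, and $w_i\perp x_j$ for $i<j$. Then $\tilde L=\{w_1,\dots,w_m\}^\perp$ satisfies
\[
 \|L-\tilde L\|_{\HS}\le2\sqrt2\,m\varepsilon/\rho^2.
\]
\end{lemma}
\begin{proof}
Put $p_j=Px_j/|Px_j|$ and $S=\sum_jp_jp_j^T$. For $i<j$,
\[
 \langle Px_i,Px_j\rangle=\langle Px_i,x_j\rangle=\langle Px_i-w_i,x_j\rangle,
\]
so $|\langle p_i,p_j\rangle|\le\varepsilon/\rho^2$. Since $PS=S$ and $\tr S=\tr P=m$, it follows that
\begin{equation}\label{eq:fp}
 \|P-S\|_{\HS}^2=\tr(S^2)-m=\sum_{i\ne j}\langle p_i,p_j\rangle^2\le(m\varepsilon/\rho^2)^2.
\end{equation}
Next, $\tilde Lw_j=0$ gives $|\tilde Lp_j|\le\varepsilon/\rho\le\varepsilon/\rho^2$. Writing $\tilde LP=\tilde L(P-S)+\sum_j(\tilde Lp_j)p_j^T$, we obtain
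\[
 \|\tilde LP\|_{\HS}\le\|P-S\|_{\HS}+\sum_j|\tilde Lp_j|\le2m\varepsilon/\rho^2.
\]
Finally, $\tr L=N-m\le\tr\tilde L$, and therefore
\[
 \|L-\tilde L\|_{\HS}^2=\tr L+\tr\tilde L-2\tr(\tilde LL)\le2\tr(\tilde LP)=2\|\tilde LP\|_{\HS}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:atpe}]
Each step costs $N+1$ queries. With $w_j=w_h(x_j)$ we have $T_j=\{w_1,\dots,w_{j-1}\}^\perp$. By Lemma \ref{lem:dd} we may thus apply Lemma \ref{lem:key} with $\varepsilon=\varepsilon_h$, which gives the bound. For $j\le m$ we have $\dim T_j>d$. Hence $T_j\cap L$ is a proper subspace of $T_j$, and a uniformly drawn $x_j$ almost surely avoids it.
\end{proof}

The identity in \eqref{eq:fp} is the standard formula for the frame potential, cf.\ Benedetto and Fickus \cite{BF}. The use of symmetry to turn one-sided orthogonality relations into two-sided ones is familiar from the Lanczos method. For $\varepsilon=0$, Lemma \ref{lem:key} also gives the exact recovery result \cite[Theorem 3.1]{Keiper}.

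\begin{remark}\label{rem:prob}
No exponential factor is hidden in $\rho$. Since $k=\dim T_j>d$, there is a unit vector $v\in T_j\cap P$, and $|Px_j|\ge|\langle x_j,v\rangle|$. Given $T_j$, the event $|\langle x_j,v\rangle|\le t$ has probability at most $\sqrt N\,t$. Indeed, this probability is $\frac2\pi\arcsin t$ for $k=2$, and for $k\ge3$ the density of $\langle x_j,v\rangle$ is at most $\sqrt{k/(2\pi)}$. So $\rho\ge\delta/(m\sqrt N)$ with probability at least $1-\delta$.
\end{remark}

\section{The Optimization Algorithm on the Grassmannian Manifold}\label{sec:ogm}

\subsection{The Algorithm}
OGM learns the profile along one approximate gradient and then fits a subspace by least squares. As in \cite[Section 4.3]{Keiper}, the fit uses the $N(N+1)/2$ points
\[
 Y=\{e_j:1\le j\le N\}\cup\{e_j+e_k:1\le j<k\le N\}.
\]

\begin{algo}[OGM, \cite{Keiper}]
Fix an integer $M\ge2$ and a step $0<\tau\le1$.
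\begin{enumerate}
\item Draw a unit vector $\eta$ uniformly at random and set $\theta=\nabla_\tau f(\eta)/|\nabla_\tau f(\eta)|$.
\item From $M+1$ values of $g_\theta(t):=f(\sqrt t\,\theta)=g(|P\theta|^2t)$, compute a continuous $\hat g$ with
\begin{equation}\label{eq:interp}
 \max_{[0,2]}|\hat g-g_\theta|\le C_0M^{-s}.
\end{equation}
\item Return a minimizer $\hat P\in G(m,N)$ of $\hat F(H)=\bigl(\sum_{y\in Y}|f(y)-\hat g(|Hy|^2)|^2\bigr)^{1/2}$.
\end{enumerate}
\end{algo}

The choice made in \cite{Keiper} is $\tau=1/M$. As in the proof given there, the unknown factor $|P\theta|^2$ is approximated by $1$. The square root in Step 2 is omitted there, but is needed for the stated identity.

Any scheme satisfying \eqref{eq:interp} with $C_0$ depending only on $g$ may be used, in particular the quasi-interpolants of \cite{Keiper}. Piecewise linear interpolation suffices. On a cell of length $\ell$, its error has a derivative $g_\theta'(t)-g_\theta'(\xi)$ of modulus at most $\Lambda\ell^{s-1}$, so the error is at most $\Lambda\ell^s$. Thus one can take $C_0=16\Lambda$, both for the knots $2k/M$ and for the knots $2(k/M)^2$, which correspond to equally spaced queries.

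\begin{theorem}\label{thm:ogm}
Assume \eqref{eq:g}. Almost surely, OGM is well defined and
\[
 \|\hat P-P\|_{\HS}\le\frac{3N^{3/2}}{c_2}\,\Delta,\qquad\text{where}\quad
 \Delta=C_0M^{-s}+\frac{2c_3\kappa^2m}{|P\eta|^2}\,\tau^{2(s-1)}.
\]
In particular, with constants depending only on $g$ and $|P\eta|$:
\begin{enumerate}
\item[(a)] For $\tau=1/M$ the error is $O(N^{5/2}M^{-2(s-1)})$, so \eqref{eq:K2} holds for $4/3\le s\le2$.
\item[(b)] For $\tau\le M^{-s/(2s-2)}$ the error is $O(N^{5/2}M^{-s})$, so \eqref{eq:K2} holds for $1<s\le2$.
\end{enumerate}
\end{theorem}

The constant in \cite{Keiper} also depends on $\eta$, through $|\nabla f(\eta)|$. As in Remark \ref{rem:prob}, we have $|P\eta|^{-2}\le N/\delta^2$ with probability at least $1-\delta$. The number of queries does not depend on $\tau$.

\subsection{Projection Retrieval}
By polarization, a quadratic form is stably determined by its values on $Y$.

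\begin{lemma}\label{lem:pol}
If $A$ is symmetric and $q(y)=\langle Ay,y\rangle$, then $\|A\|_{\HS}^2\le\frac32N\sum_{y\in Y}q(y)^2$.
\end{lemma}
\begin{proof}
We have $A_{jj}=q(e_j)$ and $2A_{jk}=q(e_j+e_k)-q(e_j)-q(e_k)$. By the Cauchy--Schwarz inequality,
\[
 \|A\|_{\HS}^2\le\sum_jq(e_j)^2+\frac32\sum_{j<k}\bigl(q(e_j+e_k)^2+q(e_j)^2+q(e_k)^2\bigr).
\]
Each $q(y)^2$ occurs with total weight at most $1+\frac32(N-1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ogm}}
By \eqref{eq:mvt}, the zeros of $\nabla_\tau f$ on the unit sphere lie in an affine hyperplane. So almost surely $\theta$ is defined and $P\eta\ne0$. Put $p=P\eta/|P\eta|$. Since $p\in P$ and $w_\tau(\eta)\in\R\theta$, Lemma \ref{lem:dd} gives
\begin{equation}\label{eq:square}
 0\le1-|P\theta|^2\le1-\langle p,\theta\rangle^2=\dist(p,\R\theta)^2\le\varepsilon_\tau^2/|P\eta|^2.
\end{equation}
On $[0,2]$ we have $|g_\theta-g|\le2c_3(1-|P\theta|^2)$, and hence $|\hat g-g|\le\Delta$ by \eqref{eq:interp}.

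The set $Y$ has at most $N^2$ elements, so $\hat F(\hat P)\le\hat F(P)\le N\Delta$. Let $q(y)=|Py|^2-|\hat Py|^2$. From $g'\ge c_2$ and the triangle inequality we get
\[
 c_2\Bigl(\sum_{y\in Y}q(y)^2\Bigr)^{1/2}\le\Bigl(\sum_{y\in Y}\bigl|f(y)-g(|\hat Py|^2)\bigr|^2\Bigr)^{1/2}\le\hat F(\hat P)+N\Delta\le2N\Delta.
\]
Lemma \ref{lem:pol} with $A=P-\hat P$ now yields $\|P-\hat P\|_{\HS}\le\sqrt6\,N^{3/2}\Delta/c_2$. Statements (a) and (b) follow by inserting $\tau$, because $2(s-1)\le s$, and $2(s-1)\ge s/2$ for $s\ge4/3$. \qed

\section{Sharpness of the Rates}\label{sec:sharp}
It remains to explain the restrictions in Corollary \ref{cor:K1} and Theorem \ref{thm:ogm}(a). One profile of Weierstrass type serves for both.

\begin{theorem}\label{thm:sharp}
Let $1<s<2$, $N=2$ and $m=1$. There is a profile $g$ satisfying \eqref{eq:g} with the following property. For every sufficiently small $\varphi>0$ and $P=\R(\cos\varphi,\sin\varphi)$, there is a set of unit vectors $\eta$ of positive measure for which
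\begin{enumerate}
\item[(a)] the error of ATPE with $x_1=\eta$ is not $o(h^{s-1})$ as $h\to0$;
\item[(b)] the error of OGM with $\tau=1/M$ is not $o(M^{-2(s-1)})$ as $M\to\infty$.
\end{enumerate}
\end{theorem}

Since $s/2>s-1$, part (a) rules out \eqref{eq:K1} with $i=0$. It also rules out the rate $h^s$ announced in the introduction of \cite{Keiper}. Part (b) rules out \eqref{eq:K2} for $\tau=1/M$ and $s<4/3$.

\begin{proof}
Let $\alpha=s-1$, $c=1+\sum_{j\ge4}2^{-j\alpha}$ and
\[
 W(t)=c+\sum_{j\ge4}2^{-j\alpha}\cos(2^jt).
\]
Then $1\le W\le2c$, and $W$ has period $\pi/8$. It is $\alpha$-H\"older, because $\sum_j2^{-j\alpha}\min(2,2^j\delta)=O(\delta^\alpha)$. Define $g$ by $g(0)=0$, $g'(r)=W(\sqrt r)/(2\sqrt r)$ on $[1/4,4]$, and $g'=g'(1/4)$ on $[0,1/4]$. Then \eqref{eq:g} holds, and $\frac{d}{dt}g(t^2)=W(t)$ on $[1/2,2]$.

(a) Let $u=(\cos\varphi,\sin\varphi)$ with $0<\varphi<\pi/4$. Suppose that $t=\langle u,\eta\rangle$ lies in the period interval $J=[\frac12,\frac12+\frac\pi8]\subset(0,1)$. Then
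\[
 (\nabla_hf(\eta))_k=u_kA_k(t),\qquad A_k(t)=\int_0^1W(t+hu_kr)\,dr\in[1,2c].
\]
Since $L$ is spanned by $(-u_2,u_1)$, the normalization $\theta$ of this vector satisfies
\[
 |L\theta|\ge\frac{u_1u_2}{2c}\,|A_1(t)-A_2(t)|.
\]
For $h=2^{-j}$, $j\ge4$, put $Z_j=h^{-\alpha}(A_1-A_2)$. These functions are uniformly bounded, as $W$ is $\alpha$-H\"older. By orthogonality of the trigonometric system on $J$,
\[
 \frac2{|J|}\int_JZ_j(t)\cos(2^jt)\,dt=\int_0^1\bigl(\cos(u_1r)-\cos(u_2r)\bigr)\,dr.
\]
The right side is independent of $j$, and it is negative because $0<u_2<u_1<1$. By dominated convergence, $Z_j(t)\not\to0$ on a subset of $J$ of positive measure. For the corresponding $\eta$, which form a set of positive measure, $|L\theta|$ is not $o(h^\alpha)$ along $h=2^{-j}$. ATPE returns $\tilde L=\theta^\perp$, and $\|L-\tilde L\|_{\HS}=\sqrt2\,|L\theta|$. This proves (a).

(b) Fix such an $\eta$ and put $\mu=|L\theta|^2=1-|P\theta|^2$. By the above and \eqref{eq:square}, there is a sequence of values $M\to\infty$ along which $\mu$ lies between two positive multiples of $M^{-2\alpha}$. We work along this sequence. Since $s>2\alpha$, \eqref{eq:interp} gives $\hat g(r)=g((1-\mu)r)+o(\mu)$ uniformly on $[0,2]$.

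For the line $H_\psi$ at angle $\psi$, the three values $|H_\psi y|^2$, $y\in Y$, form the vector
\[
 v(\psi)=(\cos^2\psi,\ \sin^2\psi,\ 1+\sin2\psi).
\]
Write $v=v(\varphi)$ and $v'=v'(\varphi)$, and let $D$ be the diagonal matrix with entries $g'(v_k)$. A first-order expansion gives, uniformly for $|z|\le1$,
\[
 \hat F(H_{\varphi+\mu z})=\mu\,|D(v-zv')|+o(\mu).
\]
As $\varphi\to0$, we have $\langle Dv,Dv'\rangle\to2g'(1)^2>0$. So for each small $\varphi$ there is $z_0\in(0,1]$ with $|D(v-z_0v')|<|Dv|$. If $\|\hat P-P\|_{\HS}$ were $o(\mu)$, then $\hat P=H_{\varphi+o(\mu)}$, and for large $M$ we would get
\[
 \hat F(\hat P)=\mu|Dv|+o(\mu)>\hat F(H_{\varphi+\mu z_0}).
\]
This contradicts the minimality of $\hat P$.
\end{proof}

\end{document}
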